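# How Far a Mesh Penalty Can Repair the Bayesian Wiener Algorithm with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance of the Wiener model has a conjugate prior, the one-step Bayesian algorithm on an interval may miss the global maximum. Locatelli proposed adding to the loss $\epsilon$ times the length of the longest subinterval, and asked about weights $\epsilon_n\to0$. In the first part we show that, for every positive sequence of weights, this algorithm fails on a nonempty $C^1$-open set of objectives. In the second part we allow any penalty with values in $[0,1]$ and assume that $n\epsilon_n^2$ is eventually monotone. Some such penalty gives a deterministic algorithm consistent on all continuous functions if and only if $\epsilon_n\sqrt{n\log n}$ is unbounded. For Hölder functions of exponent $\alpha\in(1/2,1)$ the condition is $\sum n^{2\alpha-1}\epsilon_n^2=\infty$, and for Lipschitz functions it is that $n\epsilon_n$ be unbounded. The sum of the squared lengths attains all three thresholds.

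**Key words:** Bayesian analysis, Wiener process, expected improvement, consistency, lower bound.

## 1. Introduction

Our subject is the approximation of

$$f^*=\max_{x\in[0,1]}f(x)$$

from sequentially chosen values of a continuous function $f$. The one-step Bayesian algorithm treats $f$ as a Wiener path with parameter $\sigma$ and observes it where the expected improvement of the record is largest. For fixed $\sigma$ it is consistent, that is, the record tends to $f^*$ (see [8], and [7] for other Gaussian models). Locatelli [4] showed that consistency is lost when $\sigma^2$ has a conjugate prior. The resulting Student criterion is also used with other models (see [1]). Bull [2] extended the counterexample to stationary models of finite smoothness and variance estimates of order $o(1/\log n)$.

Known repairs truncate the prior [4], inflate the estimate or insert random observations [2], or let the prior depend on the sample size [3]. At the end of [4, Section 3.3] a different repair is proposed, without proof: keep the prior, and charge $\epsilon$ times the length of the longest subinterval in the loss. Since this might turn the algorithm into bisection, it is asked there whether a suitable sequence $\epsilon_n\to0$ would do better. We know of no later analysis of the proposal or of the question.

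Section 2 describes the penalized algorithm. Section 3 shows that no choice of weights makes the proposal consistent. Section 4 gives a lower bound on the weights which holds for every bounded penalty, and a penalty which attains it. One borderline case, Hölder exponent exactly $1/2$, is settled for power-law weights but not for all sequences.

Several tools come from earlier work. Hiding a peak in an unvisited interval, and counting well separated observations, are used in [4] and [2]. The role of the variance level $1/\log n$ was noticed in [2].

## 2. The Penalized Algorithm

The following notation is used throughout:

- at iteration $n\ge0$, $f$ is known at $0$, $1$ and at the interior points $y_1,\dots,y_n$, and $f_n^*$ is the largest known value;
- $P_n$ is the partition of $[0,1]$ into $n+1$ subintervals defined by these points;
- $|I|$ is the length of $I=[l,r]$, and $\delta_I=|f(r)-f(l)|$;
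- $\mu_n$ is the piecewise linear interpolant of the data;
- $v_n^2(x)=(x-l)(r-x)/(r-l)$ for $x\in[l,r]\in P_n$, and $v_n=v_n(y_{n+1})$;
- $H^\alpha$ is the class of functions with $|f(x)-f(x')|\le L|x-x'|^\alpha$ for some $L>0$;
- $c$ and $C$ are positive constants which do not depend on the iteration and may change from line to line.

The model is that of [4, Section 3.1]. A number $s_0>0$ is fixed. At iteration $n$ the variable $s_n/\sigma^2$ is $\chi^2$ with $n+2$ degrees of freedom, where

$$s_{n+1}=s_n+\left(\frac{f(y_{n+1})-\mu_n(y_{n+1})}{v_n}\right)^2. \tag{1}$$

The last term is also the increase of $\sum\delta_I^2/|I|$ caused by the new point. Hence

$$s_n=s_0-(f(1)-f(0))^2+\sum_{I\in P_n}\frac{\delta_I^2}{|I|}. \tag{2}$$

In particular $s_n\le s_0+\int_0^1f'^2$ when $f$ is Lipschitz.

Set $\sigma_n^2=s_n/(n+2)$. The expected improvement vanishes at the observed points, and elsewhere it is

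$$T_n(x)=\sigma_nv_n(x)\,\psi_n\!\left(\frac{f_n^*-\mu_n(x)}{\sigma_nv_n(x)}\right),\qquad \psi_n(u)=E[(\tau-u)_+], \tag{3}$$

where $\tau$ has Student's distribution with $n+2$ degrees of freedom. The function $\psi_n$ is smooth and has negative derivative.

Let $\Phi$ be a function of the partition. The penalized loss is minus the record, plus the cost of the observations, plus a weight times $\Phi$. Let $\epsilon_n>0$ be the weight in force when $y_{n+1}$ is chosen, and let $D_n(x)$ be the decrease of $\Phi$ when $x$ is inserted in $P_n$. Minimizing the expected loss gives the algorithm $\mathcal A(\Phi)$, whose iteration $n$ is:

1. take as $y_{n+1}$ any maximizer of $T_n(x)+\epsilon_nD_n(x)$;
2. observe $f(y_{n+1})$ and update $P_n$, $f_n^*$ and $s_n$.

A *run* is an infinite sequence of such choices. The cost of an observation only affects stopping and will not appear again.

The proposal of [4] is the mesh penalty $M=\max_I|I|$. If the longest subinterval $[l,r]$ is unique and $\Delta'$ is the second largest length (zero for $n=0$), then

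$$D_n(x)=(r-l)-\max\{x-l,\ r-x,\ \Delta'\}\quad\text{on }[l,r], \tag{4}$$

and $D_n=0$ elsewhere. If two subintervals share the largest length, then $D_n\equiv0$.

We also use the quadratic penalty $Q=\sum_I|I|^2$, for which

$$D_n(x)=2v_n^2(x)\,|I|\quad\text{on }I\in P_n. \tag{5}$$

Since $Q=6\int_0^1v_n^2(x)\,dx$, this is the integrated variance criterion of experimental design (see [5]). For both penalties the function in step 1 is continuous, zero at the observed points and positive elsewhere. Thus a maximizer exists and is a new point.

Three lemmas are needed. Let $Z$ be standard normal, with density $\varphi$, and put $\Psi(u)=E[(Z-u)_+]$. Then $\Psi(0)>1/3$, $\Psi(1)>0.08$, and $\varphi(u+2)\le\Psi(u)\le\varphi(u)$ for $u\ge0$.

LEMMA 1. *For $u\ge0$,*

$$\Psi(u)\le\psi_n(u)\le\left(1+\frac{u^2}{n+2}\right)^{-(n+1)/2}\le\min\left\{1,\frac{\sqrt2}{u}\right\}.$$

*Proof.* Write $\tau=WZ$, with $W=\sqrt{(n+2)/Y}$ and $Y$ an independent $\chi^2_{n+2}$ variable. The map $w\mapsto E[(wZ-u)_+]$ is convex and nondecreasing on $[0,\infty)$, and $EW\ge1$. Jensen's inequality gives the first bound.

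For the second, compute as in [4, Section 3.2]:

$$\psi_n(u)=E[W\Psi(u/W)]\le E[W\varphi(u/W)]=\psi_n(0)\left(1+\frac{u^2}{n+2}\right)^{-(n+1)/2}.$$

Here $2\psi_n(0)=E|\tau|$, which equals $\sqrt2$ for $n=0$ and is at most $\sqrt{(n+2)/n}<2$ otherwise. The last bound follows from $(1+u^2/(n+2))^{n+1}\ge1+u^2/2$. □

LEMMA 2. *Let $f$ be continuous, let $y_1,y_2,\dots$ be any distinct interior points, and let $\rho_n$ be the distance from $y_{n+1}$ to the points observed before it.*

*(a) We have $v_n^2\le\rho_n\le2v_n^2$. If the ends of an interval $J$ are known at iteration $m$, then at most $|J|/t$ iterations $n\ge m$ satisfy $y_{n+1}\in J$ and $v_n^2\ge t$. In particular $v_n\to0$.*

*(b) The residual $f(y_{n+1})-\mu_n(y_{n+1})$ tends to zero. If $f\in H^\alpha$ with constant $L$ and $0<\alpha\le1$, its modulus is at most $2L\rho_n^\alpha$.*

*Proof.* The inequalities in (a) follow from the definition of $v_n$. The points being counted are therefore at distance at least $t$ from each other and from the ends of $J$.

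If $I$ is the subinterval which is split, the residual has modulus at most $\omega(\rho_n)+\rho_n\delta_I/|I|$, where $\omega$ is the modulus of continuity of $f$. This gives the Hölder bound. For continuous $f$, the second term is at most $\omega(\sqrt{\rho_n})$ when $|I|\le\sqrt{\rho_n}$, and at most $\omega(1)\sqrt{\rho_n}$ otherwise. □

LEMMA 3. *If $K\ge\sqrt{s_0}$ is a Lipschitz constant for $f$, then for any choice of the points*

$$\max_xT_n(x)\ge\frac{s_0}{50K(n+2)^2}.$$

*Proof.* By (2), $\sigma_n^2\le K^2$, so that $\rho=\sigma_n^2/(4K^2(n+1))\le1/4$. Take an interval of length $\rho$ in $[0,1]$ having a record point as one end. The observations cut it into at most $n+1$ pieces. At the midpoint $x$ of the longest piece,

$$v_n(x)\ge\frac12\sqrt{\frac{\rho}{n+1}}=\frac{\sigma_n}{4K(n+1)},\qquad f_n^*-\mu_n(x)\le K\rho\le\sigma_nv_n(x).$$

Hence $T_n(x)\ge\Psi(1)\sigma_n^2/(4K(n+1))$, which implies the claim. □

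## 3. Lack of Consistency with the Mesh Penalty

A tie for the largest length switches the mesh penalty off. One might expect exact ties to be destroyed by a small change of $f$. However, (4) has a corner at the point whose insertion creates a tie, and a maximum attained at a corner stays there under perturbation. The algorithm thus creates ties by itself.

THEOREM 1. *For every $s_0>0$ and every positive sequence $(\epsilon_n)$ there is a nonempty open set $U\subset C^1[0,1]$ such that every run of $\mathcal A(M)$ on every $f\in U$ satisfies*

$$f^*-f_n^*\ge\tfrac34\quad\text{for all }n.$$

*In particular the algorithm fails on some polynomials.*

*Proof.* Fix a smooth $b:\mathbb R\to[0,1]$ equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $(-1/4,1/4)$. For $N=2^k\ge4$ and $0<\eta\le1/8$ let

$$g(x)=2b(Nx-\tfrac12)+b(Nx-N+\tfrac32)+\eta\,b(Nx-N+1)-\eta\,b(Nx-N).$$

No two terms are nonzero at the same point. We have $g(1)=-\eta$ and $g(1-1/N)=\eta$, and $g$ vanishes at the other multiples of $1/N$.

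There is a constant $C_0\ge\sqrt{s_0}$, depending only on $s_0$ and $b$, such that

$$\|f-g\|_{C^1}\le\tfrac18\quad\Longrightarrow\quad \|f'\|_\infty\le C_0N,\qquad s_0+\int_0^1f'^2\le C_0N.$$

We fix $N$ so large that

$$\sqrt{C_0}\left(1+\frac1{4C_0}\right)^{-(n+1)/2}<\frac{s_0}{50C_0(n+2)^3}\quad\text{for all }n\ge N. \tag{6}$$

Next we shall choose $\eta$, and then a neighbourhood $U$ of $g$.

The criterion $T_n+\epsilon_nD_n$ is jointly continuous in $x$, in the distinct observed points and in their values. A limit of maximizers is therefore a maximizer for the limiting data. Inside a subinterval the derivative $T_n'$ is jointly continuous as well.

*Step 1: runs on $g$.* We claim that, for small $\eta$, the first $N-1$ iterations form $k$ rounds. In each round every subinterval present at its start is halved once, the rightmost one last.

Suppose that this has been so up to the present iteration. The rightmost subinterval $R$ has some length $\ell$, and the others have length $\ell$ or $\ell/2$. All known values are $0$ except $g(1)$.

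If another subinterval has length $\ell$, then $D_n\equiv0$. Since $\mu_n<0=f_n^*$ inside $R$, the maximizers of (3) are exactly the midpoints of those other subintervals of length $\ell$.

Otherwise $R$ is the unique longest subinterval. Let $m$ be its midpoint. By (4), $D_n(x)=\ell/2-|x-m|$ on $R$. For $\eta=0$ the point $m$ is the unique maximizer and $T_n'(m)=0$. For small $\eta$, therefore, all maximizers lie in an interval around $m$ on which $|T_n'|<\epsilon_n$. The corner of $D_n$ then forces $y_{n+1}=m$. Differentiating (3) at $m$ gives $T_n'(m)=\psi_n'(u)\eta/\ell$ for some $u>0$, so that

$$-\epsilon_n<T_n'(m)<0. \tag{7}$$

There are only $k$ iterations of this second kind, so one value of $\eta$ serves for all of them. This proves the claim.

After round $k$ the partition is uniform, so $D_{N-1}\equiv0$, and the record is $\eta$. The amounts by which the end values fall short of the record are $(\eta,0)$ for the second subinterval from the right, $(0,2\eta)$ for the rightmost, and $(\eta,\eta)$ for the others. By (3), $y_N$ lies in the second subinterval from the right. It tends to the midpoint as $\eta\to0$. We fix $\eta$ so small that, in addition, $|y_N-1+3/(2N)|\le1/(16N)$.

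*Step 2: runs on functions near $g$.* By compactness and the continuity noted above, if $f$ is close enough to $g$, the first $N$ points of any run on $f$ are as close as we wish to those of some run on $g$. We choose $U$, inside the $C^1$ ball of radius $1/8$ around $g$, so that all runs on $f\in U$ have the following properties:

- the subintervals are split in rounds as in Step 1, at points near their midpoints;
- $y_1,\dots,y_{N-1}$ are within $1/(4N)$ of the corresponding multiples of $1/N$, and $g(y_N)=1$;
- at the last iteration of each round, $R$ is the unique longest subinterval. Moreover, with $\lambda=\max\{|R|/2,\Delta'\}$, the chosen point and the point $1-\lambda$ lie in an interval on which $-\epsilon_n<T_n'<0$.

The last property can be arranged because of (7), since both points are close to $m$.

By (4), $D_n$ has slope $1$ on $R$ to the left of $1-\lambda$, and is nonincreasing to the right of it. Consequently the chosen point is exactly $1-\lambda$. The new rightmost subinterval has length $\lambda$ and is a longest one.

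After round 1 the two halves have equal length. Suppose that a later round starts with $|R|=|I|$ for some other subinterval $I$. This $I$ is split once before $R$ is, and leaves a piece of length at least $|R|/2$. Hence $\lambda=\Delta'$, and the new rightmost subinterval is tied with a subinterval lying outside $R$.

Let $J$ be the second subinterval from the right after round $k$. It is the left piece of the last $R$. By induction, at least two longest subintervals are different from $J$.

*Step 3: the tie is permanent.* We have $y_N\in J$ and $f(y_N)\ge7/8$. Let $n\ge N$, and suppose that $y_N,\dots,y_n\in J$. The tie is still present, so $D_n\equiv0$.

Outside $J$ we have $\mu_n\le1/4$ and $v_n^2(x)\le1/N$, while $s_n\le C_0N$. By Lemma 1, $T_n$ is bounded there by the left side of (6). By Lemma 3 with $K=C_0N$, its maximum is at least the right side of (6). Hence $y_{n+1}\in J$.

All observed values are therefore at most $9/8$, whereas $f^*\ge15/8$. Finally, polynomials are dense in $C^1[0,1]$. □

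## 4. The Case of a General Penalty

Theorem 1 uses the particular form of $M$. We now ask what any penalty can achieve with given weights. The answer involves three conditions:

$$\text{(A)}\ \ \sup_n\epsilon_n\sqrt{n\log n}=\infty,\qquad (\mathrm B_\alpha)\ \ \sum_{n\ge1}n^{2\alpha-1}\epsilon_n^2=\infty,\qquad \text{(C)}\ \ \sup_nn\epsilon_n=\infty.$$

### 4.1. A lower bound on the weights

An *$\epsilon$-rule* is any deterministic rule which selects, as a function of the data, a new point satisfying

$$T_n(y_{n+1})\ge\max_xT_n(x)-\epsilon_n.$$

Minimizing the expected loss over new points, with a fixed way of choosing among minimizers, is an $\epsilon$-rule whenever the penalty takes values in $[0,1]$. This remains true if the penalty depends on $n$ and on the observed values.

LEMMA 4. *Let the objective be continuous and not constant. Suppose that $s_n=O(n/\log n)$ and that $T_n(y_{n+1})\ge c\sigma_n/\sqrt n$ for all large $n$. Then the points $y_n$ are not dense.*

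*Proof.* Suppose that $f_n^*-\mu_n(y_{n+1})\ge\eta>0$ for infinitely many $n$. Since $v_n\to0$, for large $n$ we have $\eta^2/(s_nv_n^2)\ge4(\log n)/n$. Along those $n$, Lemma 1 then gives $T_n(y_{n+1})\le\sigma_nn^{-2+o(1)}$, a contradiction.

Thus $f_n^*-\mu_n(y_{n+1})\to0$, and by Lemma 2(b) the sequence $f(y_n)$ converges. This is impossible for a dense sequence. □

THEOREM 2. *Fix $s_0>0$ and an $\epsilon$-rule.*

*(a) If (C) fails, there is $f\in C^\infty[0,1]$ with $\lim f_n^*<f^*$.*

*(b) Let $0<\alpha<1$ and let $\epsilon_n$ be eventually nonincreasing. If both (A) and $(\mathrm B_\alpha)$ fail, there is $f\in H^\alpha$ with $\lim f_n^*<f^*$.*

*Proof.* See Appendix A.

The function in (b) is a plateau cut by infinitely many narrow notches. They keep $\sigma_n$ large enough for the expected improvement on the plateau to outweigh any penalty, but too small for the algorithm to keep exploring away from the plateau.

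### 4.2. A penalty which attains the bound

THEOREM 3. *Let $n\epsilon_n^2$ be eventually monotone. Every run of $\mathcal A(Q)$ is dense in $[0,1]$, so that $f_n^*\to f^*$, in each of the following cases:*

*(a) $f$ is continuous and (A) holds;*

*(b) $f\in H^\alpha$ with $1/2<\alpha<1$, and $(\mathrm B_\alpha)$ holds;*

*(c) $f$ is Lipschitz and (C) holds.*

*Proof.* See Appendix B.

COROLLARY 1. *Let $n\epsilon_n^2$ be eventually monotone. For each class in Table I the following are equivalent: the listed condition holds; $\mathcal A(Q)$ is consistent on the whole class; some $\epsilon$-rule is consistent on the whole class.*

Table I. Weights which permit consistency

| Class of objectives | Condition | Case $\epsilon_n=n^{-\beta}$ |
|---|---|---|
| continuous, or $H^\alpha$ with $0<\alpha<1/2$ | (A) | $\beta\le1/2$ |
| $H^\alpha$ with $1/2<\alpha<1$ | $(\mathrm B_\alpha)$ | $\beta\le\alpha$ |
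| Lipschitz, or $C^\infty$ | (C) | $\beta<1$ |

*Proof.* The first statement implies the second by Theorem 3. The second implies the third by taking the leftmost maximizer.

Suppose that the listed condition fails. Then $n\epsilon_n^2$ cannot be eventually nondecreasing, so $\epsilon_n$ is eventually decreasing. In the first row, the failure of (A) implies that of $(\mathrm B_\alpha)$ for every $\alpha<1/2$. In the second row, convergence of the series gives $\epsilon_n=O(n^{-\alpha})$, so (A) fails too. Theorem 2 therefore applies in every row. □

The class $H^{1/2}$, which is hypothesis (11) of [4], is not in the table. For it we have proved that (A) is sufficient, and that one of (A) and $(\mathrm B_{1/2})$ is necessary. For powers this gives exactly $\beta\le1/2$. It leaves undecided such weights as $(n\log n)^{-1/2}$.

Under the same conditions, ties are the only obstacle for the mesh penalty. Call *gaps* the components of the complement, in $[0,1]$, of the closure of the observed points.

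OBSERVATION 1. *Under the hypotheses of Theorem 3, a run of $\mathcal A(M)$ is either dense or leaves at least two gaps of maximal length.*

*Proof.* See Appendix B.

### 4.3. Avoiding bisection

Bisection spends a fixed proportion of its observations in any given interval, however low $f$ is there. This is the drawback feared in [4]. On Lipschitz functions, $\mathcal A(Q)$ avoids it with any vanishing weights.

OBSERVATION 2. *Let $f$ be Lipschitz and $\eta>0$. In a run of $\mathcal A(Q)$, the number of $n\le N$ with $f(y_{n+1})\le f_n^*-\eta$ is $O(1+\max_{n\le N}n\sqrt{\epsilon_n})$. This is $o(N)$ if $\epsilon_n\to0$.*

*Proof.* Consider a large $n$ of this kind, and write $y=y_{n+1}\in I\in P_n$. By Lemma 2(b), $f_n^*-\mu_n(y)\ge\eta/2$. Since $s_n$ is bounded, $T_n(y)$ is exponentially small by Lemma 1. Comparison with a maximizer of $T_n$, together with Lemma 3, gives

$$\epsilon_nD_n(y)\ge\max\{T_n(y),\,cn^{-2}\}.$$

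Comparison with the midpoint of $I$ now gives $2\epsilon_nD_n(y)\ge\epsilon_n|I|^2/2$. By (5) this means $|I|\le8v_n^2$, and so $D_n(y)\le16v_n^4$. Hence $v_n^2\ge c/(n\sqrt{\epsilon_n})$, and Lemma 2(a) gives the count. □

For example, with $\epsilon_n=n^{-1/2}$ the algorithm $\mathcal A(Q)$ is consistent on every continuous function. On a Lipschitz function, only $O(N^{3/4})$ of its first $N$ values lie below $f^*-\eta$.

## 5. Conclusion

The longest subinterval cannot serve as the penalty, whatever its weight, because exact one-step optimization produces ties which switch it off. The underlying idea of [4] does work with the sum of the squared lengths. That penalty restores consistency with the prior unchanged and with vanishing weights. For weights with $n\epsilon_n^2$ eventually monotone and for the classes of Table I, no other bounded penalty allows smaller weights. The admissible decay depends on the regularity of the objective, because roughness raises the posterior variance against which the penalty competes.

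The exact condition for $H^{1/2}$ remains open. So do lower bounds for randomized rules and the extension to several variables.

## Appendix

### A. Proof of Theorem 2

It is enough to find a function $g$ in the required class on which the points of the rule are not dense. We then add to $g$ a sufficiently high smooth bump supported in an unvisited interval. The data, and hence the points, remain the same.

*Part (a).* Choose $a$ with $\epsilon_n\le a/(n+2)$ for all $n$. Take a smooth $g\le0$ which vanishes on $[0,1/2]$ and at $1$, and has $\int g'^2>(24a)^2$. The record is always $0$.

Suppose that the points are dense. By (2), $s_n\to s_0+\int g'^2$. For large $n$ the subintervals contained in $[0,1/2]$ cover $[0,1/4]$, so one of them has length at least $1/(4(n+2))$. At its midpoint,

$$T_n\ge\frac{\sigma_n}{12\sqrt{n+2}}=\frac{\sqrt{s_n}}{12(n+2)}\ge2\epsilon_n.$$

Hence $T_n(y_{n+1})\ge\sigma_n/(24\sqrt{n+2})$, and Lemma 4 contradicts density.

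*Part (b).* We may assume that the points are dense on the zero function, since otherwise $g=0$ will do. Put

$$E_k=(48\cdot2^k\epsilon_{2^k})^2,\qquad m_k=\left\lceil2^{k(2\alpha-1)}E_{k+1}\right\rceil,\qquad\theta=\frac1{2304}.$$

Since $(\mathrm B_\alpha)$ fails and $\epsilon_n$ is eventually nonincreasing, $\sum_k2^{2k\alpha}\epsilon_{2^k}^2$ converges. So does $\sum_k2^{-k}m_k$. Choose $k_0\ge1$ so large that:

- $\epsilon_n$ is nonincreasing for $n\ge2^{k_0}$;
- on the zero function, the mesh at iteration $2^{k_0}-1$ is at most $\theta/2$;
- $576\sum_{k\ge k_0}2^{-k}m_k\le\theta/2$.

The last condition implies $m_k\le2^{k-1}$ for $k\ge k_0$.

We build $g$ while the rule runs, starting from $g=0$. To *cut a notch of energy $e$* at iteration $n$, when $y_{n+1}$ falls in $[l,r]\in P_n$, is to set $g(y_{n+1})=-v_n\sqrt e$ and to make $g$ linear on $[l,y_{n+1}]$ and on $[y_{n+1},r]$. A subinterval is *flat* if it is not contained in the support of an existing notch. Notches are cut only in flat subintervals, so no earlier answer is altered. By (1), cutting a notch increases $s_n$ by $e$. All other observations are answered with the current value of $g$ and leave $s_n$ unchanged.

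The first notch is cut at iteration $2^{k_0}-1$, with energy $E_{k_0}$. For $k\ge k_0$, *stage $k$* consists of the iterations $2^k\le n<2^{k+1}$. In stage $k$ we cut a notch of energy $E_{k+1}/m_k$ on each of the first $m_k$ occasions on which the new point falls in a flat subinterval of length at most $576\cdot2^{-k}$. However many such occasions there are, the supports of all notches have total length at most $\theta$.

We show by induction that $s_{2^k}\ge E_k$. This holds for $k=k_0$. Assume it for $k$, and let $n$ belong to stage $k$. The longest flat subinterval has length $\Lambda_n\ge2^{-k-2}$, and $\sigma_n^2\ge2^{-k-2}E_k$. Its midpoint shows that

$$\max_xT_n(x)\ge\frac{\sigma_n\sqrt{\Lambda_n}}6\ge2\epsilon_{2^k}\ge2\epsilon_n.$$

The rule must therefore obtain at least half of the maximum. Since $T_n(y_{n+1})\le\sigma_nv_n$, we get

$$T_n(y_{n+1})\ge\frac{\sigma_n\sqrt{\Lambda_n}}{12},\qquad v_n^2\ge\frac{\Lambda_n}{144}\ge\frac{2^{-k}}{576}. \tag{8}$$

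Now apply Lemma 2(a). At most $576\cdot2^k\theta=2^{k-2}$ points of the stage fall in supports of existing notches. A point falling in a flat subinterval longer than $576\cdot2^{-k}$ has $v_n^2\ge4\cdot2^{-k}$, so there are at most $2^{k-2}$ of these as well. At least $2^{k-1}\ge m_k$ occasions remain. All $m_k$ notches are cut, and $s_{2^{k+1}}\ge E_{k+1}$.

A notch of stage $k$ has $v_n\le12\cdot2^{-k/2}$ and energy at most $2^{k(1-2\alpha)}$. Its depth is thus at most $12\cdot2^{-k\alpha}$. By (8), each of its two linear pieces is at least $2^{-k}/576$ wide. The notches therefore have uniformly bounded $\alpha$-Hölder constants. Their supports have disjoint interiors, so their sum $g$ belongs to $H^\alpha$. It agrees with all the answers given and is not constant.

Since (A) fails, $E_k=O(2^k/k)$. In stage $k$,

$$s_n\le s_0+\sum_{j=k_0}^{k+1}E_j=O(n/\log n).$$

By (8), $T_n(y_{n+1})\ge\sigma_n/(24\sqrt n)$. Lemma 4 shows that the points are not dense. □

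### B. Proofs of Theorem 3 and Observation 1

Suppose that a run of $\mathcal A(Q)$ is not dense, and let $x^\circ$ be the midpoint of a gap. We show that the relevant condition on the weights fails. Constants may depend on $f$ and on the run.

Both $v_n(x^\circ)$ and $D_n(x^\circ)$ are bounded away from zero, while $D_n(y_{n+1})\le2v_n^2\to0$. Comparing $y_{n+1}$ with $x^\circ$ gives, for $n\ge n_0$,

$$\sigma_nv_n\ge T_n(y_{n+1})\ge T_n(x^\circ)+c\epsilon_n. \tag{9}$$

From here on the form of the penalty is not used.

*Parts (a) and (c).* As $f$ is bounded, Lemma 1 gives $T_n(x^\circ)\ge c\sigma_n\exp(-C/\sigma_n^2)$. By Lemma 2(a), for every $N$ there is $n\in[N,2N)$ with $v_n^2<2/N$. For large $N$, (9) yields at this $n$

$$\sigma_n^2\le\frac C{\log N},\qquad n\epsilon_n^2\le C\sigma_n^2. \tag{10}$$

The eventually monotone sequence $n\epsilon_n^2$ must then be eventually nonincreasing, and by (10) it is $O(1/\log n)$. Thus (A) fails, which proves (a).

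Put

$$w_n=\frac{\epsilon_n^2}{\sigma_n^2}=\frac{(n+2)\epsilon_n^2}{s_n}.$$

After increasing $n_0$, this sequence is nonincreasing for $n\ge n_0$. From (9) and (10), for some $c_0>0$,

$$v_n^2\ge c_0w_n,\qquad w_n\le C/n\qquad(n\ge n_0). \tag{11}$$

The second inequality gives $n^2\epsilon_n^2\le Cs_n$. If $f$ is Lipschitz, $s_n$ is bounded and (C) fails. This proves (c).

*Part (b).* Let $f\in H^\alpha$ with constant $L$, where $1/2<\alpha<1$. Since $\epsilon_n$ is eventually decreasing, it suffices to prove

$$\sum_k2^{2k\alpha}\epsilon_{2^k}^2<\infty. \tag{12}$$

For a subinterval $I$ created during the run, let $n(I)$ be the iteration which creates it, so that $y_{n(I)+1}$ is one of its ends. Say that $I$ has *level* $i$ if $2^{-i-1}<|I|\le2^{-i}$. Define

$$d_I(x)=f^*_{n(I)+1}-f(x),\qquad x\in I.$$

*Step 1: reduction to subintervals created late.* Let $N=2^k>n_0$. The members of $P_N$ with $n(I)<n_0$ belong to $P_{n_0}$ and contribute $O(1)$ to (2). By (11), every other member has $|I|\ge v_{n(I)}^2\ge c_0w_N$.

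Let $i_k$ be the largest integer with $2^{-i_k}\ge c_0w_N$. These other members have levels $i_k-j$ with $j\ge0$. For such a level write $h=2^{j-i_k}$, so that

$$c_02^jw_N\le h<2c_02^jw_N.$$

Call a member of this level *early* if

$$n(I)+2\le\frac{2^{-j}s_Nh^{1-2\alpha}}{8L^2},$$

and *late* otherwise. Each iteration creates two subintervals, and $\delta_I^2/|I|\le L^2h^{2\alpha-1}$. The early members thus contribute at most $\sum_j2^{-j}s_N/4=s_N/2$ to (2). Hence

$$s_N\le C+2\sum_{I\text{ late}}\frac{\delta_I^2}{|I|}. \tag{13}$$

*Step 2: late subintervals are created near the record.* Let $I$ be late, of level $i_k-j$, and let $n=n(I)$. Then $v_n^2\le h$ and

$$\sigma_n^2\le\frac{s_N}{n+2}\le8L^22^jh^{2\alpha-1}.$$

Let $u$ be the argument of $\psi_n$ in (3) at $y_{n+1}$. By (9) and Lemma 1, $c\epsilon_nu\le\sqrt2\,\sigma_nv_n$. Therefore $u\le C\sqrt{h/w_N}\le C2^{j/2}$, and

$$f_n^*-\mu_n(y_{n+1})=\sigma_nv_nu\le C2^jh^\alpha.$$

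Recall that $f^*_{n+1}=\max\{f_n^*,f(y_{n+1})\}$. Lemma 2(b) and the Hölder condition on $I$ now give

$$d_I(x)\le C_12^jh^\alpha\quad\text{for }x\in I, \tag{14}$$

with $C_1$ independent of $k$, $j$ and $I$.

*Step 3: summation over the levels.* This step follows the idea of the Marcinkiewicz integral (see [6, Chapter I]).

Let $x$ be a point which is never observed. Define $q_{i,j}(x)$ as the supremum of the numbers $2^{i\alpha}d_I(x)$ which lie in $(0,C_12^j]$, where $I$ ranges over all subintervals of level $i$ ever created which contain $x$. If there is no such number, set $q_{i,j}(x)=0$.

The subintervals containing $x$ are nested, and the record does not decrease. So if $i<i'$ and both $q_{i,j}(x)$ and $q_{i',j}(x)$ are positive, then

$$q_{i',j}(x)\ge2^{\alpha(i'-i)}q_{i,j}(x).$$

For fixed $j$ and $x$, the positive terms grow at least geometrically and are bounded by $C_12^j$. At most $C(1+j)$ of them exceed $1$. With $p=2-1/\alpha>0$, the $p$-th powers of the others have a bounded sum. Hence

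$$S_{i,j}:=\int_0^1\min\{q_{i,j}(x),1\}^p\,dx\quad\text{satisfies}\quad\sum_iS_{i,j}\le C(1+j). \tag{15}$$

Take a late $I\in P_N$ of level $i=i_k-j$, with $\delta_I>0$. Let $I'\subset I$ be the interval of length $(\delta_I/(2L))^{1/\alpha}$ adjacent to the end at which $f$ is smaller. On $I'$ the function stays at least $\delta_I/2$ below its value at the other end, so $d_I\ge\delta_I/2$ there. By (14), almost everywhere on $I'$,

$$\delta_Ih^{-\alpha}\le\min\{L,\,2q_{i,j}\}.$$

Consequently

$$\frac{\delta_I^2}{|I|}\le2h^{2\alpha-2}\,\delta_I^{1/\alpha}\,(\delta_Ih^{-\alpha})^p\le Ch^{2\alpha-2}\int_{I'}\min\{q_{i,j},1\}^p.$$

The members of $P_N$ have disjoint interiors, so (13) becomes

$$s_N\le C+Cw_N^{2\alpha-2}\sum_{j\ge0}2^{-j(2-2\alpha)}S_{i_k-j,\,j}.$$

*Step 4: summation over $k$.* We have $N^{2\alpha}\epsilon_N^2\le N^{2\alpha-1}w_Ns_N$. Using $w_N\le C/N$, we obtain

$$N^{2\alpha}\epsilon_N^2\le CN^{2\alpha-2}+C(Nw_N)^{2\alpha-1}\sum_{j\ge0}2^{-j(2-2\alpha)}S_{i_k-j,\,j}.$$

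The first term is summable over $N=2^k$ because $\alpha<1$. For the second, group the indices $k$ according to the value $i$ of $i_k$. Within a group, $Nw_N$ is comparable to $2^{k-i}$, and it is bounded by (11). Since $\alpha>1/2$, the sum of $(Nw_N)^{2\alpha-1}$ over the group is bounded independently of $i$. By (15) the total is at most

$$C\sum_{j\ge0}2^{-j(2-2\alpha)}\sum_iS_{i-j,\,j}\le C\sum_{j\ge0}2^{-j(2-2\alpha)}(1+j)<\infty.$$

This proves (12), and with it Theorem 3. □

*Proof of Observation 1.* Suppose that a run of $\mathcal A(M)$ has a unique longest gap $J$, with midpoint $x^\circ$. For some $c>0$ and all large $n$, every member of $P_n$ not containing $J$ has length at most $|J|-c$. Otherwise a subsequence of such members would converge to an interval of length at least $|J|$ whose interior is unvisited and disjoint from $J$, contrary to uniqueness.

By (4), $D_n(x^\circ)$ is then bounded away from zero for large $n$. Also $D_n(y_{n+1})\le\rho_n\le2v_n^2$. Thus (9) holds, and the preceding proof applies unchanged. □
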